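# How Long Must a Block Be? Block Size versus Regret in Decentralized Online Convex Optimization with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing algorithms with nearly optimal regret for decentralized online convex optimization (D-OCO) work in long blocks of rounds, but the known lower bounds do not say whether long blocks are needed. We determine how the regret depends on the block size $L$ for follow-the-regularized-leader (FTRL) algorithms that store a fixed number of vectors and update them linearly. This class contains AD-FTGL, CD-FTGL and Ascent-FTRL.

Let $\rho$ be the spectral gap and $\omega$ the compression ratio. For $L\lesssim\omega^{-1}\rho^{-1/2}$, the best regret of $n$ learners is $n\sqrt{\Gamma_LT}$ for convex functions and $n\Gamma_L\log T$ for strongly convex functions, where
$$\Gamma_L=\frac{1}{\omega\rho\max\{1,\omega L\}}.$$
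The upper bound holds up to logarithmic factors. The lower bound holds up to an arbitrarily small power of $\rho$, on networks of size polynomial in $1/\rho$. Thus blocks shorter than $1/\omega$ bring essentially no benefit, and nearly optimal regret requires blocks of length $\tilde\Omega(\omega^{-1}\rho^{-1/2})$.

## 1 Introduction

This paper studies the role of blocks in decentralized online convex optimization (D-OCO) with compressed communication. There are $n$ learners on a network. In round $t\in[T]$, learner $i$ plays a point $\mathbf x_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$, receives a convex loss $f_{t,i}$, and exchanges compressed messages with its neighbors. It is evaluated on the losses of all learners:
$$R_{T,i}=\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^nf_{t,j}(\mathbf x).$$
The bounds discussed below all have the form $n\sqrt{\Gamma T}$ for convex functions and $n\Gamma\log T$ for strongly convex functions. We therefore compare them through the factor $\Gamma$. Throughout, $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $n/\rho$.

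Zhou et al. (2026) propose CD-FTGL, which applies Choco-Gossip to the dual variables of FTRL. Both its block size and its factor $\Gamma$ are $\tilde O(\omega^{-1}\rho^{-2})$. They ask whether acceleration is compatible with compression, and whether their bounds survive with block size $L=1$. Yang et al. (2026b) answer the first question with Ascent-FTRL, whose factor $\tilde O(\omega^{-1}\rho^{-1/2})$ matches the lower bound of Yang et al. (2026a). Its blocks, however, again last at least $\omega^{-1}\rho^{-1/2}$ rounds.

**Table 1.** Bounds on the factor $\Gamma$. Our lower bounds concern the class in Definition 3.4 with fixed memory. They hold for any fixed $\varepsilon>0$ and $n\ge\mathrm{poly}(1/\rho)$.

| Block size | Reference | Upper bound | Lower bound |
|---|---|---|---|
| $\tilde O(\omega^{-1}\rho^{-2})$ | Zhou et al. (2026) | $\tilde O(\omega^{-1}\rho^{-2})$ | – |
| unrestricted | Yang et al. (2026a,b) | $\tilde O(\omega^{-1}\rho^{-1/2})$ | $\Omega(\omega^{-1}\rho^{-1/2})$ |
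| $L\le\omega^{-1}$ | Theorems 3.5, 3.8 | $\tilde O(\omega^{-1}\rho^{-1})$ | $\Omega(\omega^{-1}\rho^{-1+\varepsilon})$ |
| $\omega^{-1}\le L\lesssim\omega^{-1}\rho^{-1/2}$ | Theorems 3.5, 3.9 | $\tilde O(\omega^{-2}\rho^{-1}L^{-1})$ | $\Omega(\omega^{-2}\rho^{-1+\varepsilon}L^{-1})$ |

Together, the two questions suggest a third: how far can the regret be improved at a given block size? We answer it over the whole range of $L$, as shown in Table 1. Our main result is a lower bound. It exceeds the previous one by a factor of up to $\rho^{-1/2+\varepsilon}$, and it shows that the block sizes of AD-FTGL and Ascent-FTRL are nearly the smallest possible in this class. We also give matching algorithms that store at most six vectors. At the short end of the range, CD-FTGL itself suffices once its step size is changed.

The lower bound exploits the fact that regret is a guarantee for every single learner. In the maximum norm, a symmetric gossip matrix built from trees behaves almost as if it had complex eigenvalues, and these limit the momentum that can be carried from one block to the next. Within a block, we show that robustness to compression reduces the usable degree of a gossip polynomial from $L$ to $O(\omega L)$. The main difficulty is that an algorithm may hide unstable behavior behind nearly cancelling poles and zeros. We rule this out uniformly in $L$, although the number of parameters of the algorithm grows with $L$.

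## 2 Related work

We review D-OCO first, and then the lower bounds and tools closest to our analysis.

### 2.1 D-OCO with exact and compressed communication

Yan et al. (2013) and Hosseini et al. (2013) decentralize online gradient descent and FTRL through standard gossip. Wan et al. (2025) show that the latter has $\Gamma=\tilde O(\rho^{-1})$ without blocks. They also propose AD-FTGL, which reaches the nearly optimal factor $\tilde O(\rho^{-1/2})$ by running accelerated gossip in blocks. They discuss the choice $L=1$, but their lower bounds do not penalize short blocks.

Tu et al. (2022) and Cao and Başar (2023) bring Choco-Gossip (Koloskova et al., 2019) to D-OCO. Their bounds are improved in the three papers discussed in Section 1. For static averaging in the Frobenius norm, Zhang et al. (2021) sharpen the rate of Choco-Gossip from $\omega\rho^2$ to $\omega\rho$. Our Theorem 3.8 needs a counterpart for the worst learner under streaming inputs. Our algorithm for longer blocks follows Yang et al. (2026b) in placing the repeated compressor of Huang et al. (2022) inside a Chebyshev recursion. The polynomial it evaluates is different, and comes from Carne (1985); see also Sachdeva and Vishnoi (2014).

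### 2.2 Limitations of linear methods

Arjevani and Shamir (2016) show that stationary first-order methods cannot attain the accelerated rate for smooth convex minimization. In control theory, time-invariant local feedback is known to amplify disturbances on strings and tori (Seiler et al., 2004; Bamieh et al., 2012; Tegling et al., 2019). These results do not involve a block size, a compressor, or regret.

We use several classical ideas:

- the dependence on $p$ of the $\ell_p$ spectrum of a tree (Figà-Talamanca and Picardello, 1983);
- cross theorems for separately analytic functions (Jarnicki and Pflug, 2011);
- Robinson's asymptotic numbers (Lightstone and Robinson, 1975);
- the analyticity of symmetric Markov semigroups (Stein, 1970).

## 3 Main results

We state the assumptions, then the lower bound, and then the matching algorithms. The proofs are in the appendices.

### 3.1 Assumptions

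**Assumption 3.1.** The gossip matrix $A\in\mathbb R^{n\times n}$ is nonnegative, symmetric, doubly stochastic and positive semidefinite. Its second largest eigenvalue is $1-\rho<1$. Its support defines the network.

**Assumption 3.2.** The compressor satisfies $\mathbb E\|Q(\mathbf x)-\mathbf x\|_2^2\le(1-\omega)\|\mathbf x\|_2^2$ for all $\mathbf x$, where $\omega\in(0,1]$. It uses fresh randomness in each round.

**Assumption 3.3.** The set $\mathcal K$ is closed and convex, contains the origin, and lies in the ball of radius $R$ about the origin. Each loss is $\alpha$-strongly convex, where $\alpha\ge0$, and has gradients of norm at most $G$ on $\mathcal K$.

We call $A$ and $Q$ *admissible* if they satisfy the first two assumptions. We write $\mathcal L=I-A$ and $J=\mathbf 1\mathbf 1^\top/n$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Vectors in $\mathbb R^d$ are stacked as rows.

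### 3.2 Lower bound for every block size

Consider the following template. Learner $i$ stores $m$ vectors as the rows of $S_i(t)$, with $S_i(1)=0$.

> **Algorithm 1 (FTRL-type template).** In round $t$, learner $i$ does the following.
>
> 1. Set $\mathbf z_i(t)=c_tS_i(t)$ and play $\mathbf x_i(t)=\arg\min_{\mathbf x\in\mathcal K}\langle\mathbf z_i(t),\mathbf x\rangle+\frac{\alpha\tau_t+2h}2\|\mathbf x\|_2^2$.
> 2. Set $\mathbf d_i(t)=\nabla f_{t,i}(\mathbf x_i(t))-\alpha\mathbf x_i(t)$.
> 3. Send $q_i(t)=Q\big(U_tS_i(t)+U_t'\mathbf d_i(t)\big)$, where $Q$ acts on each row.
> 4. Set $S_i(t+1)=F_tS_i(t)+F_t'\mathbf d_i(t)+V_tq_i(t)+V_t'\sum_jA_{ij}q_j(t)$.

The message may have any finite number of rows. Let $\bar{\mathbf z}(t)=\frac1n\sum_{\tau<t}\sum_j\mathbf d_j(\tau)$. We say that the *consensus error* is at most $\Gamma$ if
$$\mathbb E\|\mathbf z_i(t)-\bar{\mathbf z}(t)\|_2\le\Gamma B$$
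for all $i$, $t$ and $B$, all admissible $A$ and $Q$, and all inputs $\mathbf d_j(\tau)$ of norm at most $B$.

**Definition 3.4.** An *$(L,m)$-algorithm* is an instance of Algorithm 1 such that:

- the real coefficient matrices are $L$-periodic in $t$, and depend only on $n,\rho,\omega$ and $L$;
- $\max\{0,t-2L\}\le\tau_t\le t$;
- the consensus error is finite.

The parameter $h>0$ may depend on everything, including $T$.

**Remark.** CD-FTGL has this form with $m=5$, once $\|I-A\|_2$ in its step size is replaced by the upper bound $1$. AD-FTGL, for $\omega=1$, has this form with $m=O(1)$. So does Ascent-FTRL, when the copies of the neighbors are stored as one weighted sum. The definition also allows momentum across blocks, decisions that change within a block, and updates that do not preserve the average. Some restriction such as linearity is unavoidable, because a general update could store a round counter and thereby turn any block size into $L=1$.

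**Theorem 3.5.** *For every $m\ge1$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Define*
$$\Lambda=\min\Big\{\frac1{\sqrt\rho\,\max\{1,\omega L\}},\ n^c\Big\},\qquad\Gamma_*=\frac{\Lambda^{1-\varepsilon}}{400\,\omega\sqrt\rho},$$
*and suppose that $\Lambda\ge1/c$. Let $\mathcal K$ be the unit disc in $\mathbb R^2$, and let $G=3$. For every $(L,m)$-algorithm there are admissible $A$ and $Q$, a learner $i$, and a number $T_0$ such that, for all $T\ge T_0$ and $h>0$, some fixed sequence of losses gives*
$$R_{T,i}\ge\frac n4\sqrt{\Gamma_*T}\quad\text{if }\alpha=0,\qquad R_{T,i}\ge\frac n2\,\Gamma_*\ln T\quad\text{if }\alpha=1.$$

When $n^c\ge\rho^{-1/2}$, the theorem gives $\Gamma_*\ge\rho^{\varepsilon/2}\Gamma_L/400$. Taking $\varepsilon=1/2$ also locates the block size needed for optimal regret.

**Corollary 3.6.** *Fix $m$, and let $\Psi\ge1$. Suppose that in the setting of Theorem 3.5, an $(L,m)$-algorithm guarantees regret at most $\Psi\omega^{-1/2}\rho^{-1/4}n\sqrt T$ for convex functions and all large $T$. Then*
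$$\min\{n^c,\ \rho^{-1/2},\ (\omega L\sqrt\rho)^{-1}\}=O(\Psi^4).$$
*In particular, if $n$ and $1/\rho$ are polynomially related and $\Psi=\tilde O(1)$, then $L=\tilde\Omega(\omega^{-1}\rho^{-1/2})$.*

**Remark.** The hard networks are weighted, and the hard compressors rotate and rescale their input. These compressors satisfy Assumption 3.2, which is the only property of $Q$ used in the analyses of CD-FTGL and Ascent-FTRL. We make no claim about the dependence on $\omega$ for a particular compressor such as Top-$k$. For $\omega=1$ the compressor is the identity, so the trade-off $1/(\rho L)$ already holds with exact communication.

### 3.3 Algorithms matching the lower bound

The following lemma adapts the decomposition of Wan et al. (2025) and reduces regret to consensus error.

**Lemma 3.7.** *Under Assumptions 3.1–3.3, an $(L,m)$-algorithm with consensus error at most $\Gamma$, where $\Gamma\ge L$, satisfies*
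$$\mathbb E[R_{T,i}]\le nhR^2+\sum_{t=1}^T\frac{12nG(G+\alpha R)\Gamma}{\alpha t+2h}.$$
*This is $O(n\sqrt{\Gamma T})$ for $\alpha=0$ and $h=G\sqrt{\Gamma T}/R$. It is $O(n\Gamma\log T)$ for $\alpha>0$ and $h=\alpha$.*

We begin with short blocks. Let $D(t)$ have rows $\mathbf d_i(t)$. CD-FTGL with $L=1$ starts from zero and iterates
$$\hat Y(t)=\hat Y(t-1)+Q\big(Y(t)-\hat Y(t-1)\big),\qquad Y(t+1)=Y(t)-\gamma\mathcal L\hat Y(t)+D(t).\tag{1}$$
Its dual variables in round $t+1$ are the rows of $Y(t+1)-D(t)$.

**Theorem 3.8.** *CD-FTGL with $L=1$ and $\gamma=\omega/(136\lceil\log_2n\rceil)$ has consensus error $\tilde O(\omega^{-1}\rho^{-1})$.*

For longer blocks, we use the rounds of one block to simulate a power $A^s$. A polynomial of degree about $\sqrt s$ suffices for this, and the simulated matrix is stochastic, so it cannot concentrate errors on one learner. Given $L$, set
$$\eta=\frac{\rho^2}{4\sqrt n},\qquad M=\Big\lceil\frac2\omega\ln\frac5{\rho\eta}\Big\rceil,\qquad k=\Big\lfloor\frac LM\Big\rfloor,\qquad s=\Big\lfloor\frac{k^2}{2\ln(4/\eta)}\Big\rfloor.$$
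Let $\xi$ be a sum of $s$ independent uniform signs, and put $\pi_j=\Pr(\min\{|\xi|,k\}=j)$.

> **Algorithm 2.** Start with $Y=\hat W=0$. In every block of $kM$ rounds:
>
> 1. Use the rows of $Y$ as dual variables, with $\tau_t$ equal to the number of rounds in earlier blocks. Set $W_0=Y$.
> 2. For $j=0,\dots,k-1$:
>    - repeat $\hat W\leftarrow\hat W+Q(W_j-\hat W)$ for $M$ rounds;
>    - set $W_1=W_0-\mathcal L\hat W$ if $j=0$, and $W_{j+1}=2(W_j-\mathcal L\hat W)-W_{j-1}$ otherwise.
> 3. Set $Y\leftarrow\sum_{j=0}^k\pi_jW_j+\sum_{t\text{ in the block}}D(t)$.

A learner stores its rows of $Y$, $W_j$, $W_{j-1}$, $\hat W$, $A\hat W$, and the running sum in step 3.

**Theorem 3.9.** *Let $1\le L\le\omega^{-1}\rho^{-1/2}$. Use Algorithm 2 if $s\ge1$, and the algorithm of Theorem 3.8 otherwise. The resulting algorithm has block size at most $L$, stores at most six vectors, and sends one compressed vector per round. Its expected regret is $\tilde O(n\sqrt{\Gamma_LT})$ for convex functions and $\tilde O(n\Gamma_L\log T)$ for strongly convex functions.*

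**Remark.** Theorem 3.8 answers the question of Zhou et al. (2026) about $L=1$ affirmatively, and improves their factor $\Gamma$ by $1/\rho$. By Theorem 3.5, no algorithm in the class with fixed memory and $L\le1/\omega$ has a better exponent of $\rho$.

## 4 Conclusion and future work

For linear FTRL-type algorithms with fixed memory, the block size governs how much acceleration is possible. There is essentially none below $L=1/\omega$. Beyond that point the factor $\Gamma$ falls in proportion to $1/L$, until it reaches the minimax value at $L\approx\omega^{-1}\rho^{-1/2}$.

Our lower bound uses a compactness argument, so the constant $c(m,\varepsilon)$ is not explicit. It is also asymptotic in $T$. It would be useful to make both quantitative, and to replace the loss $\rho^{\varepsilon}$ by logarithmic factors.

## A Proof of Theorem 3.5

Put $\beta=\varepsilon/6$ and $\vartheta=\frac\pi2(1-\beta)$. The letter $C$ denotes constants that depend only on $m$ and $\varepsilon$. Let $\kappa_0=2\omega$ if $\omega\le1/4$, and $\kappa_0=1$ otherwise. Define
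$$\mathcal D=\{\kappa\in\mathbb C:|\kappa-1|\le1-\kappa_0\}.$$
Every $\kappa\in\mathcal D$ satisfies $|\kappa|\ge\kappa_0$.

We use three lemmas, which are proved in Appendices B–D. The first shows that compression reduces the effective degree to $O(\omega L)$.

**Lemma A.1.** *Let $\rho\le1/2$ and $\ell=\omega L\ge1$. Let $f(\kappa,\lambda)$ be a polynomial of total degree at most $(m+1)L$ in $\kappa$ and $\kappa\lambda$. If $|f|\le|\kappa|/\kappa_0$ on $\mathcal D\times[\rho,1]$, then $|f(\kappa_0,\rho+x/\ell^2)|\le C$ for all complex $x$ with $|x|\le1$.*

The second supplies networks with approximate complex eigenvalues.

**Lemma A.2.** *There is $c_0=c_0(\vartheta)>0$ with the following property. Let $n\ge C$, $\rho\le1/2$ and $\ell\ge1$. Let $x\ne0$ satisfy $|\arg x|\le\vartheta$ and $|x|\le\frac18\cos\vartheta$. Then there are a real symmetric matrix $X$ and a complex vector $w\perp\mathbf 1$ such that $A=(1-\rho)I+\rho J-X/\ell^2$ is admissible and*
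$$X\mathbf 1=0,\qquad\|X\|_\infty\le\tfrac12,\qquad\|w\|_\infty=1,\qquad\|Xw-xw\|_\infty\le Cn^{-c_0}.$$

The third is the key step. It places no restriction on the degree in $x$, which is why the theorem is uniform in $L$.

**Lemma A.3.** *For all $k\ge1$, $C_0\ge1$ and $\beta\in(0,1/6)$ there is $K$ such that the following holds for $0<\delta\le1/K$. Let $N(u,x)$ and $\chi(u,x)$ be polynomials whose coefficients have modulus at most $C_0$. Assume that $\chi$ is monic in $u$, that $\deg_uN\le\deg_u\chi\le k$, and that*
$$|N(u,x)|\le2|\chi(u,x)|+\delta^K|u|^k\tag{2}$$
*for all $|u|>1$ and all $x$ in the closed sector $\Sigma=\{|\arg x|\le\vartheta,\ |x|\le\delta^\beta\}$. Then there is $s\in(0,2\delta^{1-3\beta}]$ for which both denominators below are nonzero and*
$$\left|\frac{N(1+s,-\delta)}{\chi(1+s,-\delta)}-\frac{N(1+s,0)}{\chi(1+s,0)}\right|\le\frac12.$$

**Step 1: Reduction to a convenient block size.** Put
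$$\ell=\omega L,\qquad\delta=\ell^2\rho,\qquad E=\delta^{-1+3\beta}/200.$$
We will find $c_1,\delta_0>0$, depending only on $m$ and $\varepsilon$, such that the two regret bounds hold with $LE$ in place of $\Gamma_*$ whenever
$$\ell\ge1,\qquad n^{-c_1}\le\delta\le\delta_0.\tag{3}$$

This implies the theorem with $c=\min\{c_1,\sqrt{\delta_0}\}/2$. Indeed, an $(L,m)$-algorithm is also an $(L',m)$-algorithm for every multiple $L'$ of $L$. Take the least multiple with $\omega L'\sqrt\rho\ge1/\Lambda$. It satisfies $\omega L'\ge1$ and $\omega L'\sqrt\rho\le2/\Lambda$. Thus (3) holds for $L'$, and the corresponding values of $\delta$ and $E$ satisfy
$$L'E=\frac{\delta^{-(1-\varepsilon)/2}}{200\,\omega\sqrt\rho}\ge\Gamma_*.$$
From now on we assume (3).

**Step 2: The transfer function.** Identify $\mathbb R^2$ with $\mathbb C$. For $|\kappa-1|\le\sqrt{1-\omega}$, the compressor $Q(x)=\kappa x$ is admissible and makes the state update linear.

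Index the blocks by $b=0,1,\dots$. Give learner $j$ a constant input $g_j(b)$ during block $b$, and record the output
$$o_i(b)=L^{-2}\sum_{t\text{ in block }b}\mathbf z_i(t).$$
By periodicity, the map from $g$ to $o$ on an eigenspace of $\mathcal L$ with eigenvalue $\lambda$ is a convolution with a sequence $(H_b)_{b\ge0}$. Its transfer function has the form
$$H(u,\kappa,\lambda)=\sum_{b\ge0}H_bu^{-b}=H_0+\mathbf p^\top(uI-F)^{-1}\mathbf q.$$
Here $F$ is an $m\times m$ matrix. The entries of $H_0,\mathbf p,F,\mathbf q$ are polynomials of total degree at most $L$ in $\kappa$ and $\kappa\lambda$, because the coefficients of each round are affine in these two quantities.

Every $\lambda\in[\rho,1]$ occurs for some admissible matrix. For example, take
$$A=(1-\rho)I+\rho J-\tfrac{\lambda-\rho}2(e_1-e_2)(e_1-e_2)^\top.$$
Finite consensus error therefore makes $(H_b)$ absolutely summable for $\lambda\in[\rho,1]$, and makes $(H_b-1)$ absolutely summable for $\lambda=0$. Hence the rational functions
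$$H(\cdot,\kappa,\lambda)\quad(\rho\le\lambda\le1)\qquad\text{and}\qquad H^\circ(u,\kappa):=H(u,\kappa,0)-\frac{u+1}{2(u-1)}$$
have no poles in $1\le|u|\le\infty$.

Consider admissible $A$ and $\kappa$, a learner $i$, and a vector $v\perp\mathbf 1$ with $\|v\|_\infty\le1$. For $a\in[0,1]$ and $|u|=1$ with $u\ne1$, define
$$\Phi=-\operatorname{Re}\big[a^2H(u,\kappa,0)+a\,(H(u,\kappa,\mathcal L)v)_i\big].$$

**Step 3: A choice with $\Phi>E$ gives the regret bounds.** Fix such a choice, and let $\Gamma<\infty$ be the consensus error. In this step, $O(1)$ terms are independent of $T$ and $h$. All losses have the form $\langle g,x\rangle+\frac\alpha2|x|^2$ with $|g|\le2$, so the input $\mathbf d$ equals $g$. We use three sequences.

*(i) Constant losses.* Let $g=1$ for all learners and rounds. The point $-1$ minimizes every loss. For $t\le h-\Gamma$ we have $|\mathbf x_i(t)|\le1/2$, and such a round contributes at least $n/8$ to the regret. Thus
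$$R_{T,i}\ge n\min\{h,T\}/8-O(1).\tag{4}$$

*(ii) Oscillating losses.* Let $g_j(b)=(a+v_j)u^b$, and let $\bar g(t)$ be the mean input in round $t$. The partial sums of $\bar g$ are bounded, so $\mathbf z_i(t)$ is bounded. Moreover,
$$o_i(b)=u^b\big[aH(u,\kappa,0)+(H(u,\kappa,\mathcal L)v)_i\big]-\frac a{u-1}+r_b,$$
where $r_b$ decays geometrically. It follows that
$$-\sum_{t\le T}\langle\bar g(t),\mathbf z_i(t)\rangle=L\Phi T+O(1).$$
If $\alpha=1$, or if $h$ exceeds a constant, then $\mathbf x_i(t)=-\mathbf z_i(t)/(\alpha\tau_t+2h)$ in all but $O(1)$ rounds. Replacing $\tau_t$ by $t$ changes the total linear loss by $O(1)$. Comparing with the point $0$ and summing by parts gives
$$R_{T,i}\ge n\sum_{t=1}^T\frac{L\Phi}{\alpha t+2h}-O(1).\tag{5}$$

*(iii) Losses for small $h$ when $\alpha=0$.* Give all learners the same unit vector $g$, chosen as follows. If $|\mathbf x_i(t)|=1$, take $g=\mathbf x_i(t)$. Otherwise take $g\perp\bar{\mathbf z}(t)$, with the sign for which $\langle g,\mathbf x_i(t)\rangle\ge0$. The run is deterministic, so this sequence can be fixed in advance.

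A round of the second kind has $|\bar{\mathbf z}(t)|<\Gamma+2h$ and increases $|\bar{\mathbf z}|^2$ by one. At most $(\Gamma+2h)^2+1$ such rounds can therefore occur in a row. Comparing with $0$ gives
$$R_{T,i}\ge n\big\lfloor T/((\Gamma+2h)^2+2)\big\rfloor.\tag{6}$$

For $\alpha=0$ and $h\le T^{1/5}$, inequality (6) gives regret $\Omega(T^{3/5})$. For $\alpha=0$ and larger $h$, the greater of (4) and (5) is at least $\frac n4\sqrt{L\Phi T}-O(1)$.

For $\alpha=1$ and $h\ge\sqrt T$, inequality (4) gives regret $\Omega(\sqrt T)$. For $\alpha=1$ and smaller $h$, inequality (5) gives $\frac n2L\Phi\ln T-O(1)$.

Since $\Phi>E$, both required bounds follow for large $T$. It remains to derive a contradiction from the assumption that $\Phi\le E$ for every choice.

**Step 4: A bound in the maximum norm.** Rotating the phase of $v$ gives
$$a\,|(H(u,\kappa,\mathcal L)v)_i|-a^2\operatorname{Re}H^\circ(u,\kappa)\le E$$
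on the unit circle. The left side is subharmonic in $u$, so the inequality holds for $1\le|u|\le\infty$.

Put $P(u,\kappa)=2E+H(u,\kappa,0)$. Taking $a=1$ shows that, for $|u|>1$,
$$\operatorname{Re}P\ge E+\operatorname{Re}\frac{u+1}{2(u-1)}\ge E.\tag{7}$$
Now take $a=\sqrt{E/\operatorname{Re}P}$ and use $\operatorname{Re}H^\circ\le\operatorname{Re}P$. For all $v\perp\mathbf 1$ this gives
$$\|H(u,\kappa,\mathcal L)v\|_\infty\le2\sqrt{E\operatorname{Re}P}\,\|v\|_\infty\le2|P|\,\|v\|_\infty.\tag{8}$$
In particular, $|H(u,\kappa,\lambda)|\le2\sqrt{E\operatorname{Re}P}$ for $\lambda\in[\rho,1]$.

**Step 5: Normalization.** Write $H=N_*/\chi_*$ in lowest terms as polynomials in $u$, $\kappa$ and $\kappa\lambda$, with $\chi_*$ monic in $u$. If $\omega>1/4$, set $\kappa=1$ before cancelling common factors. Then $\deg_uN_*\le\deg_u\chi_*\le m$, and both polynomials have total degree at most $(m+1)L$ in the other variables.

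Their resultant in $u$ is nonzero on a dense subset of $\mathcal D\times[\rho,1]$. On that subset, the roots of $\chi_*$ are poles of $H$. By continuity, the roots lie in the closed unit disc throughout $\mathcal D\times[\rho,1]$. The coefficients of $\chi_*$ in $u$ are therefore at most $2^m$ in modulus there.

To bound $N_*$, put $P_\infty=P(\infty,\kappa_0)$. For $|u|=2$ and $\kappa\in\mathcal D$, two applications of Harnack's inequality give
$$\operatorname{Re}P(u,\kappa)\le3\operatorname{Re}P(\infty,\kappa)\le12\Big(1+\frac{|\kappa-\kappa_0|^2}{\omega^2}\Big)\operatorname{Re}P_\infty\le C\frac{|\kappa|^2}{\kappa_0^2}|P_\infty|.$$
The second application is needed only for $\omega\le1/4$. It takes place in the disc $|\kappa-1|<1-\omega$, where $P(\infty,\cdot)$ is a polynomial with positive real part and both points are at distance at least $\omega$ from the boundary. By (7), (8) and Cauchy's estimate, the coefficients of $N_*/P_\infty$ in $u$ are at most $C|\kappa|/\kappa_0$ on $\mathcal D\times[\rho,1]$.

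The function $P(\cdot,\kappa_0)$ has neither zeros nor poles in $1<|u|\le\infty$. It thus equals $P_\infty p_1/p_2$, where $p_1$ and $p_2$ are monic, have the same degree at most $m$, and have all roots in the closed unit disc. Substitute $\kappa=\kappa_0$ and $\lambda=\rho+x/\ell^2$, and define
$$N=N_*p_2/P_\infty,\qquad\chi=\chi_*p_1,\qquad\text{so that}\quad N/\chi=H/P.$$
By Lemma A.1 and Cauchy's estimate on $|x|=1$, all coefficients of $N(u,x)$ and $\chi(u,x)$ are bounded by a constant $C_0(m)$. Their degrees in $u$ are at most $k=2m$.

**Step 6: Contradiction.** Let $K$ be given by Lemma A.3. For $x\in\Sigma\setminus\{0\}$, take $X$ and $w$ from Lemma A.2. On $\mathbf 1^\perp$ we have $\mathcal L=\rho I+X/\ell^2$. Applying (8) to $v=\chi(u,X)w$ gives
$$\|N(u,X)w\|_\infty\le2\|\chi(u,X)w\|_\infty.$$
Since $\|X^jw-x^jw\|_\infty\le j2^{1-j}\|Xw-xw\|_\infty$, we obtain
$$|N(u,x)|\le2|\chi(u,x)|+Cn^{-c_0}|u|^k.$$
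By continuity this also holds at $x=0$. With $c_1=c_0/(K+1)$ and $\delta_0$ sufficiently small, condition (3) now yields (2).

Let $s$ be given by Lemma A.3. By (7),
$$|P(1+s,\kappa_0)|\ge1/s\ge100E.$$
The point $x=0$ corresponds to $\lambda=\rho$, where (8) gives $|H/P|\le1/5$. The point $x=-\delta$ corresponds to $\lambda=0$, where $|H/P-1|=2E/|P|\le1/50$. The two values differ by more than $1/2$, which contradicts Lemma A.3. ∎

## B Proof of Lemma A.1

The map $y=1-2(\lambda-\rho)/(1-\rho)$ sends $[\rho,1]$ onto $[-1,1]$. On the disc $|\lambda-\rho|\le\ell^{-2}$ we have $|y-1|\le4/\ell^2$, and hence $|y\pm\sqrt{y^2-1}|\le e^{9/\ell}$. By the Bernstein–Walsh inequality, a polynomial of degree $j$ bounded by $1$ on $[\rho,1]$ is bounded by $e^{9j/\ell}$ on this disc. This settles the case $\omega>1/4$, because then $L\le4\ell$.

Let $\omega\le1/4$, and expand $f=\sum_ja_j(\kappa)T_j(y)$ in Chebyshev polynomials. Then $|a_j(\kappa)|\le2|\kappa|/\kappa_0$ on $\mathcal D$. Every power of $\lambda$ in $f$ comes with at least the same power of $\kappa$, so $\kappa^j$ divides $a_j$.

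For $j\ge1$, the polynomial $\kappa_0a_j(\kappa)/\kappa$ is bounded by $2$ on the disc $\mathcal D$. On the circle $|\kappa|=e^{10}\kappa_0$ it is therefore bounded by
$$2\Big(\frac{1+e^{10}\kappa_0}{1-\kappa_0}\Big)^{(m+1)L}\le2e^{C_1\ell},$$
where $C_1$ depends only on $m$. It vanishes to order at least $j-1$ at the origin, so the Schwarz lemma gives
$$|a_j(\kappa_0)|\le2e^{C_1\ell-10(j-1)}.$$

The terms with $j>C_1\ell$ thus contribute at most $C$, both on $[\rho,1]$ and on the disc $|\lambda-\rho|\le\ell^{-2}$. The remaining terms form a polynomial of degree at most $C_1\ell$ that is bounded by $1+C$ on $[\rho,1]$. The Bernstein–Walsh inequality bounds it by $(1+C)e^{9C_1}$ on the disc. ∎

## C Proof of Lemma A.2

Put $\theta=(1-\sin\vartheta)/2$, $b=\lceil3/\theta\rceil$ and $r=|x|^2/\operatorname{Re}x$. Then
$$|x|\le r\le\tfrac18,\qquad|1-x/r|=|\sin\arg x|\le1-2\theta.$$
Let $D$ be the largest integer with $4b^D\le n$. Form two complete $b$-ary trees of depth $D$, and leave the other vertices isolated. Let $X$ be the Laplacian of this forest with edge weights $r/b$.

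We have $X\mathbf 1=0$ and $\|X\|_\infty\le4r\le1/2$. Hence the matrix $A$ in the statement is nonnegative, doubly stochastic and positive semidefinite. Its spectral gap is exactly $\rho$, because the forest is disconnected.

Define $w_{-1}=w_0=1$ and
$$w_{j+1}=(1-x/r)w_j+(w_j-w_{j-1})/b.$$
Since $1-2\theta+3/b\le1-\theta$, induction gives $|w_j|\le(1-\theta)^j$. Let the vector $w$ equal $w_j$ at depth $j$ of the first tree, $-w_j$ at depth $j$ of the second, and zero elsewhere. Then $w\perp\mathbf 1$ and $\|w\|_\infty=1$.

At depth $j<D$ of the first tree, the entry of $Xw$ is
$$r(w_j-w_{j+1})+\frac rb(w_j-w_{j-1})=xw_j.$$
The second tree is symmetric. Thus $Xw-xw$ is supported on the leaves, where its entries have modulus at most $2r(1-\theta)^D\le Cn^{-c_0}$. ∎

## D Proof of Lemma A.3

Suppose that the lemma fails. Then for each integer $\nu\ge2$ there is a counterexample $(\delta_\nu,N_\nu,\chi_\nu)$ with $K=\nu$. In particular $\delta_\nu\to0$. Fix a nonprincipal ultrafilter on these integers, and say that a statement holds for *most* $\nu$ if it holds on a set in the ultrafilter. For most $\nu$, the degree $\deg_u\chi_\nu$ takes one fixed value.

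**Step 1: Cancelling an approximate common factor.** For a complex sequence $a=(a_\nu)$, define
$$\operatorname{val}(a)=\lim\frac{\ln|a_\nu|}{\ln\delta_\nu},$$
where the limit is taken along the ultrafilter. Let $\mathcal O$ be the ring of sequences with $\operatorname{val}\ge0$, modulo the ideal of sequences with $\operatorname{val}=\infty$. It is a domain. A nonzero element $a$ divides $a'$ exactly when $\operatorname{val}(a)\le\operatorname{val}(a')$.

A domain is *completely integrally closed* if it contains every fraction $y$ for which some nonzero $a$ in the domain makes all $ay^j$, $j\ge0$, lie in the domain. The ring $\mathcal O$ has this property, because $\operatorname{val}(a)+j\operatorname{val}(y)\ge0$ for all $j$ forces $\operatorname{val}(y)\ge0$. We use two standard facts (Bourbaki, 1989, Chapter V, §1, nos. 3–4).

- The ring of formal power series over a completely integrally closed domain is completely integrally closed, and hence integrally closed.
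- For a monic polynomial over an integrally closed domain, every monic factor over the fraction field has its coefficients in the domain.

Taken coefficient by coefficient, the counterexamples define $N,\chi\in\mathcal O[[x]][u]$. Let $g$ be their monic greatest common divisor over the fraction field of $\mathcal O[[x]]$. By the two facts, $g\in\mathcal O[[x]][u]$. Division by the monic polynomial $g$, and Bézout's identity with denominators cleared, give
$$N=gN_1,\qquad\chi=g\chi_1,\qquad UN_1+V\chi_1=e.\tag{9}$$
Here $N_1,\chi_1,U,V\in\mathcal O[[x]][u]$ and $0\ne e\in\mathcal O[[x]]$. Also, $\chi_1$ is monic and $\deg_uN_1\le\deg_u\chi_1$.

We now choose parameters, in the following order.

1. Pick a coefficient $e_{j_0}$ of $e$ with finite valuation $v_0$.
2. Pick $q\ge k+2$ such that $(q-2)\beta/(k+3)>v_0+j_0+2$.
3. Pick an integer $D\ge j_0$ such that $\beta D\ge(k+1)q+2$.

Truncate $g,N_1,\chi_1,U,V,e$ after $x^D$ and choose representatives of their coefficients, keeping monic polynomials monic. For each $\nu$ we obtain ordinary polynomials, which we denote by the same letters. We drop the index $\nu$. All statements below hold for most $\nu$, and implied constants do not depend on $\nu$.

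The finitely many coefficients of the truncated polynomials have modulus at most $\delta^{-\beta/2}$, and $|e_{j_0}|\ge\delta^{v_0+1}$. In the errors of the three identities (9), the coefficients up to order $x^D$ have infinite valuation, and the later coefficients are $O(\delta^{-\beta})$. For $|x|\le\delta^\beta$, each error is therefore a polynomial in $u$ whose coefficients have modulus at most $\delta^{(k+1)q+1}$.

In particular, for $|x|\le\delta^\beta$ the coefficients of $g\chi_1$ and $gN_1$ in $u$ are at most $2C_0+1$ in modulus. All roots of $g\chi_1$ then lie in $|u|\le r_0:=2C_0+2$. Put $H_1=N_1/\chi_1=gN_1/(g\chi_1)$. For some constant $C_2\ge3$,
$$|H_1(u,x)|\le C_2\qquad\text{for }|u|\ge2r_0,\ |x|\le\delta^\beta.\tag{10}$$

**Step 2: Passing the inequality to the reduced fraction.** Let $x\in\Sigma$ and $1+\delta\le|u|\le2r_0$. Since $g$ is monic of degree at most $k$, Cauchy's estimate gives a point $u'$ with $|u'-u|=\delta^q$ and $|g(u',x)|\ge\delta^{kq}$. At $u'$, inequality (2) and the approximate identities give
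$$|gN_1|\le2|g\chi_1|+4\delta^{(k+1)q}.$$
Divide by $|g|$ and move back from $u'$ to $u$. The derivatives of $N_1$ and $\chi_1$ are $O(\delta^{-\beta/2})$, so
$$|N_1(u,x)|\le2|\chi_1(u,x)|+\delta^{q-1}.\tag{11}$$

**Step 3: The reduced fraction is stable on the sector.** Suppose that $\chi_1(u_0,x_0)=0$ for some $x_0\in\Sigma$ and $|u_0|\ge1+2\delta$. The sector $\Sigma$ contains a disc of radius $\delta^{k+2}$ whose points are all within $\delta^{k+1}$ of $x_0$.

For $x$ in this disc we have $|\chi_1(u_0,x)|\le\delta^k$, so the monic polynomial $\chi_1(\cdot,x)$ has a root within $\delta$ of $u_0$. At that root, (11) and the third identity of (9) give $|e(x)|\le\delta^{q-2}$.

We also have $|e|\le\delta^{-1}$ on the unit disc. Apply Hadamard's three-circles theorem about the center of the small disc, with radii $\delta^{k+2}$, $2\delta^\beta$ and $1/2$. It gives
$$|e(x)|\le\delta^{(q-2)\beta/(k+3)-1}\qquad\text{for }|x|\le\delta^\beta.$$
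By Cauchy's estimate and the choice of $q$, this implies $|e_{j_0}|<\delta^{v_0+1}$, a contradiction.

Hence for $x\in\Sigma$ all roots of $\chi_1(\cdot,x)$ lie in $|u|<1+2\delta$. On the circle $|u|=1+3\delta$ we thus have $|\chi_1|\ge\delta^k$. By (11) and the maximum principle in $u$,
$$|H_1(u,x)|\le3\qquad\text{for }|u|\ge1+3\delta,\ x\in\Sigma.\tag{12}$$

**Step 4: Extending the bound around the vertex.** Let $\Omega=\{|x|<\delta^\beta\}\setminus\Sigma$. On $\Omega$ we have $|\arg(-x)|<\frac\pi2(1+\beta)$. Using the principal branch, define
$$\varphi(x)=3\delta+C_3\,(-x/\delta^\beta)^{1-\beta},\qquad C_3=\frac{\ln(2r_0)}{\cos\big(\frac\pi2(1-\beta^2)\big)}.$$
Then $\operatorname{Re}\varphi\ge3\delta$ on the two straight sides of $\Omega$, and $\operatorname{Re}\varphi\ge\ln(2r_0)$ on its circular arc.

Let $r(x)$ be the largest modulus of a root of $\chi_1(\cdot,x)$, with $r=0$ if there are no roots. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Ransford, 1995, §6.4). Applied to the companion matrix of $\chi_1$, this shows that $\ln r$ is subharmonic. By Steps 1 and 3, $\ln r\le\operatorname{Re}\varphi$ on $\partial\Omega$, and hence throughout $\Omega$.

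For each $|w|>1$, the function $x\mapsto H_1(w\exp\varphi(x),x)$ is therefore holomorphic on $\Omega$ and continuous on its closure. By (10) and (12) it is bounded by $C_2$ on the boundary, and so also inside. Thus
$$|H_1(u,x)|\le C_2\qquad\text{whenever }x\in\Omega\text{ and }\ln|u|>\operatorname{Re}\varphi(x).$$

For $|x|\le\delta^{1-\beta}$ we have
$$\operatorname{Re}\varphi(x)=O\big(\delta^{(1-2\beta)(1-\beta)}\big)=o(\delta^{1-3\beta}).$$
Together with (12), this shows that for every $s\ge\delta^{1-3\beta}$ the function $H_1(1+s,\cdot)$ is holomorphic and bounded by $C_2$ on the whole disc $|x|\le\delta^{1-\beta}$. The Schwarz lemma gives
$$|H_1(1+s,-\delta)-H_1(1+s,0)|\le2C_2\delta^\beta.$$

**Step 5: Returning to the original fraction.** Choose $s\in[\delta^{1-3\beta},2\delta^{1-3\beta}]$ so that $1+s$ is at distance at least $\delta$ from all roots of $\chi(\cdot,0)$ and $\chi(\cdot,-\delta)$. This is possible because there are at most $2k$ such roots. At both points $(1+s,0)$ and $(1+s,-\delta)$ we have $|\chi|\ge\delta^k$ and
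$$N-H_1\chi=(N-gN_1)-H_1(\chi-g\chi_1)=O(\delta^{(k+1)q}).$$
So $N/\chi=H_1+o(1)$ at both points. The conclusion of the lemma therefore holds for most of the supposed counterexamples, a contradiction. ∎

## E Proof of Lemma 3.7

Let $B=G+\alpha R$ and $\ell_{t,j}(\mathbf x)=\langle\mathbf d_j(t),\mathbf x\rangle+\frac\alpha2\|\mathbf x\|_2^2$. Define
$$\mathbf y(t)=\arg\min_{\mathbf x\in\mathcal K}\ \langle\bar{\mathbf z}(t+1),\mathbf x\rangle+\frac{\alpha t+2h}2\|\mathbf x\|_2^2,\qquad\Delta_j(t)=\|\mathbf x_j(t)-\mathbf y(t)\|_2.$$
Lipschitz continuity and strong convexity give, for every $\mathbf x\in\mathcal K$,
$$f_{t,j}(\mathbf x_i(t))-f_{t,j}(\mathbf x)\le\ell_{t,j}(\mathbf y(t))-\ell_{t,j}(\mathbf x)+G\big(\Delta_i(t)+2\Delta_j(t)\big).$$
By the be-the-leader inequality, the terms involving $\ell_{t,j}$ sum over $t$ and $j$ to at most $nhR^2$.

By its optimality condition, $\mathbf x_j(t)$ also minimizes
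$$\langle\mathbf z_j(t)-\alpha(t-\tau_t)\mathbf x_j(t),\mathbf x\rangle+\frac{\alpha t+2h}2\|\mathbf x\|_2^2$$
over $\mathcal K$. Since projection is nonexpansive,
$$\mathbb E\Delta_j(t)\le\frac{(\Gamma+1)B+2L\alpha R}{\alpha t+2h}\le\frac{4\Gamma B}{\alpha t+2h}.$$
Summing these bounds proves the lemma. ∎

## F Proof of Theorem 3.8

Put $p=\lceil\log_2n\rceil$, $W=I-\gamma\mathcal L$ and $a_k=\|\gamma\mathcal LW^k\|_\infty$.

**Step 1: Bounds on the powers of $W$.** We claim that
$$a_k\le\min\Big\{2\gamma,\ \frac{4p}{k+1},\ \gamma\sqrt n\,(1-\gamma\rho)^k\Big\}.\tag{13}$$
The first bound holds because $W$ is stochastic. The third follows from $\|\cdot\|_\infty\le\sqrt n\|\cdot\|_2$.

For the second, fix $i$ and a vector $v$ with $\|v\|_\infty\le1$, and let $f(u)=((I-u\mathcal L)^{k+1}v)_i$. We have $|f|\le1$ on $[0,1]$, and $|f|\le\sqrt n$ on the complex disc $|u-\gamma|\le\gamma$. The Taylor polynomial of $f$ of degree $p$ at $\gamma$ is therefore bounded by $1+\sqrt n2^{-p}\le2$ on $[\gamma/2,3\gamma/2]$. Bernstein's inequality at the midpoint gives $|f'(\gamma)|\le4p/\gamma$. Since $f'(\gamma)=-(k+1)(\mathcal LW^kv)_i$, this proves (13).

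Split the sum of the $a_k$ at $k=1/\gamma$ and $k=\ln(2n/\rho)/(\gamma\rho)$, and use the three bounds in turn. This gives
$$\sigma_1:=\sum_{k\ge0}a_k=O\big(p\ln(2p/\rho)\big).$$
We also have
$$\sigma_2:=\sum_{k\ge0}\|(\gamma\mathcal L)^2W^k\|_\infty\le2\sum_{k\ge0}a_k^2\le2\int_0^\infty\min\{2\gamma,4p/y\}^2\,dy=32p\gamma$$
and
$$\sigma_0:=\sum_{k\ge0}\|W^k-J\|_\infty\le\sum_{k\ge0}\min\{2,\sqrt n(1-\gamma\rho)^k\}=O\Big(\frac p{\gamma\rho}\Big).$$

**Step 2: Compression error.** For a random matrix $X$ with rows $X_i$, write $[X]=\max_i\mathbb E\|X_i\|_2$. Let $E(t)=Y(t)-\hat Y(t)$, and set $D$ and $E$ to zero at nonpositive times. By (1),
$$Y(t)=\sum_{k\ge0}W^k\big(\gamma\mathcal LE(t-1-k)+D(t-1-k)\big).\tag{14}$$
The input to the compressor in round $t+1$ is
$$E(t)+\gamma\mathcal LE(t)+D(t)-\gamma\mathcal LY(t).$$

Put $e=4(1+\sigma_1)B/\omega$, and suppose that $[E(\tau)]\le e$ for all $\tau\le t$. The choice of $\gamma$ ensures $2\gamma+\sigma_2\le\omega/4$. Assumption 3.2, Jensen's inequality and (14) give
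$$[E(t+1)]\le(1-\omega/2)\big((1+2\gamma+\sigma_2)e+(1+\sigma_1)B\big)\le e.$$
By induction, $[E(t)]\le e$ for all $t$.

**Step 3: Consensus error.** The rows of $Y(t)$ have mean $\bar{\mathbf z}(t)$. By (14),
$$[(I-J)Y(t)]\le\sigma_1e+\sigma_0B=\tilde O\Big(\frac B{\omega\rho}\Big).$$
Each dual variable differs from the corresponding row of $Y(t)$ by at most $B$. ∎

## G Proof of Theorem 3.9

If $s=0$, then $\omega L=\tilde O(1)$, and the claim follows from Theorem 3.8 and Lemma 3.7. Suppose that $s\ge1$. Then $s=\tilde\Omega(\omega^2L^2)$ and $k\le\omega L\le\rho^{-1/2}$.

**Step 1: The polynomial.** Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind, and put $\pi(y)=\sum_j\pi_jT_j(y)$. The identity $\cos^s\theta=\mathbb E\cos(\xi\theta)$ shows that $y^s=\mathbb E\,T_{|\xi|}(y)$. By Hoeffding's inequality,
$$|\pi(y)-y^s|\le4e^{-k^2/(2s)}\le\eta\quad\text{on }[-1,1].$$
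Moreover, $\pi(1)=1$.

**Step 2: Error propagation.** Write $\|X\|=(\mathbb E\|X\|_F^2)^{1/2}$ and $X^\perp=(I-J)X$. Let $E_j=W_j-\hat W$ after the $M$ compression rounds of step $j$. We show by induction over blocks and steps that
$$\|Y^\perp\|\le y_0:=\frac{2\sqrt nLB}{\rho},\qquad\|E_j\|\le\rho\eta y_0.$$
Both bounds hold at the start.

Within a block, all $W_j$ have the same row mean, and for $j\ge1$,
$$W_j=T_j(A)Y+U_{j-1}(A)\mathcal LE_0+2\sum_{i=1}^{j-1}U_{j-1-i}(A)\mathcal LE_i.$$
Since $\|U_i(A)\|_2\le i+1$, the error terms have total norm at most $j^2\rho\eta y_0\le\eta y_0$. In particular, $\|W_j^\perp\|\le2y_0$.

Two consecutive matrices to be compressed therefore differ by at most $4y_0$. This remains true across a block boundary, where the two centered parts have norms at most $y_0$ and $2y_0$, and the mean part changes by at most $\sqrt nLB\le y_0$. Adding the previous compression error, the residual before the $M$ rounds is at most $5y_0$. After them it is at most
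$$5(1-\omega)^{M/2}y_0\le\rho\eta y_0.$$

Let $\tilde D$ be the sum of the inputs of the block. The updated matrix satisfies
$$Y_{\rm new}^\perp=A^sY^\perp+\tilde D^\perp+\Xi,\qquad J\Xi=0,\qquad\|\Xi\|\le2\eta y_0=\rho LB.\tag{15}$$
Hence $\|Y^\perp_{\rm new}\|\le(1-\rho)y_0+\sqrt nLB+\rho LB\le y_0$, which closes the induction.

**Step 3: Consensus error.** Unroll (15). Bound the terms $\tilde D$ row by row, and the terms $\Xi$ in the Frobenius norm. This gives
$$\max_i\mathbb E\|Y_i^\perp\|_2\le LB\sum_{b\ge0}\min\{2,\sqrt n\,e^{-\rho sb}\}+LB=O\Big(LB\Big(1+\frac{\ln n}{\rho s}\Big)\Big).$$
The row mean of $Y$ differs from $\bar{\mathbf z}(t)$ by at most $LB$ during the block. The consensus error is therefore
$$\tilde O\Big(L+\frac1{\omega^2\rho L}\Big)=\tilde O(\Gamma_L),$$
and Lemma 3.7 completes the proof. ∎
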